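# Local Rademacher Complexities for Voted Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a margin bound for convex ensembles drawn from several hypothesis families, in which each family is charged for its *local* Rademacher complexity, in proportion to its mixture weight. The penalty is an explicit average of local complexities over the radii that exceed the error of the ensemble. It is never larger than the global complexity in the bound of Cortes, Goyal, Kuznetsov and Mohri, and it can be smaller by a power of the sample size. The bound has leading constant one, allows countably many families, and has a fully empirical version. A matching lower bound shows that, under a mild non-degeneracy condition, the penalty is optimal up to an absolute constant for every local complexity profile.

## 1. Introduction

Boosting and voted kernel methods return a convex combination $f=\sum_t\alpha_th_t$ whose terms $h_t\in H_{k_t}$ come from families $H_1,\dots,H_p$ of different complexities. Cortes, Mohri and Syed (2014) showed that the generalization of $f$ is controlled by the $\alpha$-weighted average of the Rademacher complexities of these families. The main theorem of Cortes, Goyal, Kuznetsov and Mohri (2015, Theorem 2) gives this guarantee a fast remainder: for $K\ge2$,

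$$
R(f)\le \frac K{K-1}\widehat R_{S,\rho}(f)+\frac{6K}\rho\sum_t\alpha_t\mathfrak R_m(H_{k_t})+O\Big(\frac{K\log p}{\rho^2m}\log\frac{\rho^2m}{K\log p}+\frac{K\log(2/\delta)}m\Big).\tag{1}
$$

The complexities in (1) are global, so the bound typically remains of order $m^{-1/2}$. Its authors propose local complexities as penalties. However, (1) supports that choice only for ensembles of base hypotheses with small norm.

This paper proves a localized bound for all ensembles. If $\psi_k(r)$ is the local Rademacher complexity of $H_k$ at squared radius $r$, then $\mathfrak R_m(H_k)$ can be replaced by

$$
\Big(\int_0^1\psi_k\big(R(f)/u\big)^2\log\frac1u\,du\Big)^{1/2}\le\mathfrak R_m(H_k),
$$

and the factor $K$ in front of it disappears. The result implies (1) up to absolute constants. For $\psi_k(r)$ of order $r^{(1-\nu)/2}/\sqrt m$ with $0<\nu<1$, it improves the rate at small margin error from $m^{-1/2}$ to $m^{-1/(1+\nu)}$. We also prove a matching lower bound. It shows in particular that the fixed point of $\psi_k$, the usual measure in local analysis, is too small to serve as a penalty in (1).

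Several earlier results are related. Larsen and Schalburg (2025) obtained the optimal margin bound for a finite base class, matching the lower bound of Grønlund, Kamma and Larsen (2020). Their theorem is the case of ours in which every family is a singleton. Bousquet, Koltchinskii and Panchenko (2002) bounded the local complexity of a convex hull through that of its base class. When the base class has polynomially growing metric entropy, that route improves on $m^{-1/2}$ only by a logarithmic factor. Koltchinskii and Panchenko (2005) gave bounds that adapt to the sparsity and clustering of an ensemble. The fast rates of Srebro, Sridharan and Tewari (2010) and of Cortes, Mohri and Suresh (2021) use complexity measures of the whole hypothesis set.

For a base class of finite VC dimension, Høgsgaard and Larsen (2025) gave nearly optimal distribution-free bounds, and Høgsgaard (2026) gave the optimal one at zero margin error. These results and ours are incomparable. Ours depends on the distribution and needs no combinatorial assumption, while theirs can be smaller by a logarithmic factor on a VC class.

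Section 2 defines the penalty. Section 3 states the upper and lower bounds, and Section 4 evaluates the penalty in three cases, including kernels. The proofs are in the appendices.

## 2. Preliminaries

Let $S$ be an i.i.d. sample of size $m$ from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. Write $P$ and $P_S$ for probability or expectation under $\mathcal D$ and under the empirical distribution. The error and the empirical margin error of $f$ are
$$
R(f)=P(yf(x)\le0),\qquad \widehat R_{S,\rho}(f)=P_S(yf(x)\le\rho).
$$
With independent uniform signs $\sigma_i$, let $\widehat{\mathfrak R}_S(H)=\mathbb E_\sigma\sup_{h\in H}\frac1m\sum_i\sigma_ih(x_i)$ and $\mathfrak R_m(H)=\mathbb E\,\widehat{\mathfrak R}_S(H)$.

As in the proof of (1), base hypotheses take values in $[-1,1]$. We assume the usual measurability conditions. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\operatorname{Log}x=\log(e\max\{1,x\})$.

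The *local complexity profile* of a family $H$ and the associated *penalty* are

$$
\psi(r)=\sup_{h\in H}\mathfrak R_m\big(\{h'\in H:P(h'-h)^2\le r\}\big),\qquad
\Psi(\epsilon)=\Big(\int_0^1\psi(\epsilon/u)^2\log\frac1u\,du\Big)^{1/2},\tag{2}
$$

with $\Psi(0)=0$. The profile is nondecreasing and equals $\mathfrak R_m(H)$ on $[4,\infty)$. Put $\eta(s)=\int_s^\infty\psi(r)^2r^{-2}dr$. Then $s\eta(s)=\int_0^1\psi(s/u)^2du$ is nondecreasing in $s$, and

$$
\Psi(\epsilon)^2=\epsilon\int_0^\infty\eta(\epsilon e^z)\,dz,\qquad
\psi(\epsilon)^2\le\epsilon\eta(\epsilon)\le\Psi(\epsilon)^2\le\mathfrak R_m(H)^2.\tag{3}
$$

The identity is Fubini's theorem. The inequalities use $\eta(\epsilon e^z)\ge e^{-z}\eta(\epsilon)$ and $\int_0^1\log(1/u)\,du=1$. By the identity, $\Psi(\epsilon)^2/\epsilon$ is nonincreasing.

The empirical quantities $\widehat\psi,\widehat\eta,\widehat\Psi$ are defined with $P_S$ and $\widehat{\mathfrak R}_S$, and satisfy the same relations.

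## 3. Learning Guarantees

Let $H_1,H_2,\dots$ be finitely or countably many families, with penalties $\Psi_k$, and let $\mathcal F=\operatorname{conv}(\bigcup_kH_k)$. Fix weights $\pi_k>0$ with $\sum_k\pi_k\le1$ and set $\omega_k=\log(e/\pi_k)$. For $p$ families one may take $\omega_k=\log(ep)$.

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f=\sum_{t=1}^T\alpha_th_t\in\mathcal F$ with $h_t\in H_{k_t}$ and all $\rho,\epsilon\in(0,1]$,*

$$
\min\{R(f),\epsilon\}\le\widehat R_{S,\rho}(f)+C\,B(\epsilon)+C\sqrt{\frac{\epsilon\log(1/\delta)}m},\tag{4}
$$

*where*

$$
B(\epsilon)=\frac1\rho\sum_{t=1}^T\alpha_t\bigg[\Psi_{k_t}(\epsilon)+\sqrt{\frac{\epsilon\log(e/\epsilon)\,\omega_{k_t}}m}\bigg].
$$

*On the same event, (4) also holds with every $\Psi_k(\epsilon)$ replaced by $\widehat\Psi_k(\epsilon)+\sqrt{\epsilon\log(1/\delta)/m}$.*

Taking $\epsilon=1$ gives the bound of Cortes, Mohri and Syed (2014), up to constants and without its logarithmic factor in $m$. Taking $\epsilon=R(f)$ gives the following.

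**Corollary 2.** *On the event of Theorem 1, the following hold for all $f$ and $\rho$.*

*(i) Let $\Gamma=(\sum_t\alpha_t\sqrt{\omega_{k_t}})^2/(\rho^2m)$. For every $K\ge2$,*

$$
R(f)\le\frac K{K-1}\widehat R_{S,\rho}(f)+\frac C\rho\sum_t\alpha_t\Psi_{k_t}\big(R(f)\big)+CK\Big(\Gamma\operatorname{Log}\frac1{K^2\Gamma}+\frac{\log(1/\delta)}m\Big).
$$

*(ii) Let $s\in(0,1]$ satisfy $B(s)\le s$, for either version of $B$, and put $s'=s+\log(1/\delta)/m$. Then*

$$
R(f)\le\widehat R_{S,\rho}(f)+C\sqrt{\widehat R_{S,\rho}(f)\,s'}+Cs'.
$$

Since $\Psi_k\le\mathfrak R_m(H_k)$, part (i) contains (1) up to constants. The range $1<K<2$ follows from $K=2$. For $p$ singleton families, $\Psi_k=0$, and solving (4) for $\epsilon=R(f)$ gives the bound of Larsen and Schalburg (2025). By Grønlund, Kamma and Larsen (2020), the second term of $B$ is therefore needed in general. The next theorem shows that the first term cannot be reduced either.

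**Theorem 3.** *Let $\psi:(0,\infty)\to[0,\infty)$ be any nondecreasing function that is constant on $[4,\infty)$, and define $\Psi$ from it as in (2). Let $\epsilon\in(0,1]$, $\rho\in(0,1/20]$ and $L=\log(e/\epsilon)$. Suppose that*

$$
CL\sqrt{\frac{\epsilon\log(L/\rho)}m}\le\Psi(\epsilon)\le\rho\epsilon.\tag{5}
$$

*Then there are a distribution and a finite family $H$ with profile at most $\psi(256r)$ at every $r$ such that, with probability at least $1/2$, some $f\in\operatorname{conv}(H)$ satisfies*

$$
c\epsilon\le R(f)\le\epsilon\qquad\text{and}\qquad R(f)\ge\widehat R_{S,\rho}(f)+\frac c\rho\Psi(\epsilon).
$$

The penalty of this family is at most $\Psi(256\epsilon)\le16\Psi(\epsilon)$, so the two theorems match. Hence, in the range (5), no valid penalty that depends on a family only through its profile is smaller than $\Psi$ by more than a constant factor. The right inequality in (5) excludes only cases where (4) is vacuous. The left one requires the penalty to exceed $\sqrt{\epsilon/m}$, the fluctuation of a single hypothesis, by logarithmic factors.

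## 4. Complexity Penalties

**Polynomial profiles.** Suppose that $\psi_k(r)\le b_kr^{(1-\nu)/2}/\sqrt m$, with $0<\nu<1$ and $b_k\ge\sqrt{\omega_k}$. Then $\Psi_k(\epsilon)\le b_k\epsilon^{(1-\nu)/2}/(\nu\sqrt m)$. Since $\log(e/\epsilon)\le\epsilon^{-\nu}/\nu$, Corollary 2(ii) applies with

$$
s=\bigg(\frac{4(\sum_t\alpha_tb_{k_t})^2}{\nu^2\rho^2m}\bigg)^{1/(1+\nu)}
$$

whenever $s\le1$. There is no logarithmic factor. By Theorem 3, this dependence on $m$ is optimal.

**Parametric profiles.** For $\psi(r)=\sqrt{d\min\{r,4\}/m}$ we have $\Psi(\epsilon)^2\asymp d\epsilon\log^2(e/\epsilon)/m$. Take $\rho=1/20$, $d=\log m$ and $m$ large, and choose $\epsilon$ with $\Psi(\epsilon)=\rho\epsilon$. Theorem 3 gives a family whose profile has fixed point $O(d/m)$, and yet
$$
R(f)-\tfrac K{K-1}\widehat R_{S,\rho}(f)\ge c\log^3(m)/m
$$
with probability at least $1/2$, for some $f$ and a large constant $K$. Substituting fixed points in (1) would give $O(\log(m)/m)$, so that substitution is invalid.

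**Kernels.** For the families used in voted kernel regularization, the empirical penalty is controlled by the spectrum of the kernel matrix.

**Lemma 4.** *Let $K_k$ be a positive semi-definite kernel with $K_k(x,x)\le1$, and let $H_k=\{\pm K_k(\cdot,x'):x'\in\mathcal X\}$. If $\lambda_j$ are the eigenvalues of the kernel matrix divided by $m$, then*

$$
\widehat\Psi_k(\epsilon)^2\le\frac8m\sum_j\min\{\epsilon,\lambda_j\}\operatorname{Log}^2(\lambda_j/\epsilon).
$$

For fixed $\epsilon$, the quantity $B(\epsilon)$ is linear in $\alpha$. These penalties can therefore be used in the linear program of Cortes et al. (2015).

## 5. Conclusion

The mixture-weighted guarantee of voted risk minimization remains valid when each family's complexity is localized at the error level of the ensemble. The average (2) is the optimal way to do so, in the worst case over families with a given profile. The absolute constants were not optimized, and a family with additional structure may admit a smaller bound.

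## Appendix A. Proofs of Learning Guarantees

We replace each $h$ by $(x,y)\mapsto yh(x)$, which changes neither distances nor complexities. Besides the contraction lemma and Chernoff bounds, we use three published facts.

**(F1)** (Bartlett et al., 2005, Theorem 2.1.) Suppose that the functions in $G$ take values in an interval of length $4$ and have variance at most $r$. Then, with probability at least $1-e^{-z}$,
$$
\sup_{g\in G}(Pg-P_Sg)\le4\mathfrak R_m(G)+\sqrt{2rz/m}+6z/m.
$$

**(F2)** (Ibid., Lemma A.4.) For a $[-1,1]$-valued class $G$, we have $\mathfrak R_m(G)\le2\widehat{\mathfrak R}_S(G)+Cz/m$ with probability at least $1-e^{-z}$.

**(F3)** (Sudakov minoration for Bernoulli processes; Talagrand, 2014, Chapter 5.) If a finite $[-1,1]$-valued class $M$ has pairwise squared $L_2(P_S)$ distances at least $r$, then $\widehat{\mathfrak R}_S(M)\ge c\min\{\sqrt{r\log|M|/m},\,r\}$.

### A.1. From profiles to covers

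Call a set *$r$-separated* if its pairwise squared $L_2(P)$ distances exceed $r$. Chernoff's bound for $(h-h')^2/4$ shows that a given pair loses half of its squared distance on $S$ with probability at most $e^{-mr/32}$. Thus, for a fixed $r$-separated set $M$ with $|M|\le e^{mr/128}$,

$$
\Pr\big[M\text{ is not }r/2\text{-separated on }S\big]\le e^{-mr/64}.\tag{6}
$$

Let $N(s)$ be the least number of $L_2(P)$ balls of squared radius $s$, centered in $H$, that cover $H$. Let $\widehat N(s)$ be its empirical counterpart. The recursion in the next proof is standard; compare Bousquet et al. (2002, Lemma 1).

**Lemma 5.** *There are absolute constants $c_0,C_0$ such that $ms\ge128$ and $\eta(s)\le c_0s$ imply $\log N(s)\le C_0m\eta(s)$. The same holds for $\widehat N$ and $\widehat\eta$.*

*Proof.* Let $r\ge s$, and let $M\subseteq H$ be an $r$-separated subset of a ball of squared radius $4r$ centered in $H$. If $|M|\le e^{mr/128}$, then (6) and (F3) give
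$$
\log|M|\le Cm\psi(4r)^2/r\le4Cm\eta(s).
$$
For small $c_0$, this is less than $mr/256\le\log\lfloor e^{mr/128}\rfloor$. So no such set has $\lfloor e^{mr/128}\rfloor$ elements, and the size restriction is automatic. A maximal separated subset of the ball covers it. Hence

$$
\log N(r)\le\log N(4r)+Cm\int_{4r}^{16r}\psi(t)^2t^{-2}dt.
$$

Sum over $r=4^js$, using $N(r)=1$ for $r\ge4$. The empirical case is the same and does not need (6). ∎

Fix $\epsilon\in(0,1]$. Put $L=\log(e/\epsilon)$ and $s_i=\epsilon\exp(2^i-1)$. Let $I\ge0$ be the least integer with $2^{I+1}\ge L$, so that $2^I\le L$ and $s_{I+1}\ge1$. Define

$$
D_k=\min\Big\{\epsilon m,\ \frac{m\psi_k(\epsilon)^2}\epsilon+\sum_{i=0}^I2^i\log N_k(s_i)+L\omega_k\Big\}.\tag{7}
$$

**Lemma 6.** *(a) $D_k\le C(m\Psi_k(\epsilon)^2/\epsilon+L\omega_k)$.*

*(b) For $z\ge0$, with probability at least $1-3e^{-z}$, $D_k\le C(m\widehat\Psi_k(\epsilon)^2/\epsilon+L\omega_k+z)$.*

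*Proof.* We drop the index $k$. For $i\ge1$, we have $2^{i-1}\eta(s_i)\le\int_{2^{i-1}-1}^{2^i-1}\eta(\epsilon e^u)\,du$. By (3),

$$
\sum_{i\ge0}2^i\eta(s_i)\le3\Psi(\epsilon)^2/\epsilon,\tag{8}
$$

and likewise for the empirical quantities.

(a) We may assume that $m\Psi(\epsilon)^2/\epsilon+L\omega\le c\epsilon m$ for a small $c$, since otherwise $D\le\epsilon m$ suffices. Lemma 5 then applies at every $s_i$, and the claim follows from (3) and (8).

(b) Put $\widehat D=m\widehat\Psi(\epsilon)^2/\epsilon+L\omega+z$. As in (a), we may assume $L+z\le c\epsilon m$ and consider only samples with $\widehat D\le c\epsilon m$.

For each $i\le I$, fix an $s_i$-separated set $M_i$ of size $\min\{N(s_i),\lfloor e^{ms_i/128}\rfloor\}$. By (6), all these sets are $s_i/2$-separated on $S$, except with probability $Le^{-m\epsilon/64}\le e^{-z}$. Lemma 5 and $\widehat\eta(s/8)\le8\widehat\eta(s)$ then give
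$$
\log|M_i|\le\log\widehat N(s_i/8)\le8C_0m\widehat\eta(s_i)<ms_i/256.
$$
Hence $|M_i|=N(s_i)$, and (8) yields $\sum_i2^i\log N(s_i)\le C\widehat D$.

Next, fix a ball $G=\{h'\in H:P(h'-h)^2\le\epsilon\}$ with $\mathfrak R_m(G)\ge\psi(\epsilon)/2$. Apply (F1) and contraction to the functions $-(h'-h)^2$, $h'\in G$. Except with probability $e^{-z}$, the set $G$ lies in the empirical ball around $h$ of squared radius $r=C(\epsilon+\psi(\epsilon))$. Thus
$$
\widehat{\mathfrak R}_S(G)\le\widehat\Psi(r)\le\sqrt{r/\epsilon}\,\widehat\Psi(\epsilon).
$$
By (F2), outside one more event of probability $e^{-z}$,
$$
\psi(\epsilon)\le C\sqrt{(\epsilon+\psi(\epsilon))\widehat D/m}+C\widehat D/m.
$$
Since $\widehat D\le\epsilon m$, this gives $m\psi(\epsilon)^2/\epsilon\le C\widehat D$. ∎

### A.2. A bound for a fixed budget

**Proposition 7.** *Fix $\epsilon\in(0,1]$, $A\ge1$ and $z\ge0$. With probability at least $1-2e^{-z}$, every finite sum $f=\sum_ta_th_t$ with $a_t\ge0$ and $\sum_ta_t\sqrt{D_{k_t}}\le A$ satisfies*

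$$
\min\{R(f),\epsilon\}\le\widehat R_{S,1}(f)+C\sqrt{\epsilon(A^2+z)/m}.
$$

The proof starts from Maurey's sampling method, as used by Schapire et al. (1998). We sample the links of a chain of covers at rates that depend on the level, in the manner of multilevel Monte Carlo (Giles, 2008). Following an idea of Larsen and Schalburg (2025), the sampling error is treated as a further empirical process. The rescaling in Step 6 is that of Bartlett et al. (2005), also used in the proof of (1).

*Proof.* We may assume $A^2+z\le c\epsilon m$ for a small $c$, since the claim is otherwise trivial. Put $\gamma=A/\sqrt{\epsilon m}\le1$.

Call $k$ *active* if $D_k\le64A^2$. For such $k$, the minimum in (7) is its second argument. The inactive terms of $f$ have total weight at most $1/8$, so their sum is bounded by $1/8$ everywhere. From now on, $k$ and $t$ range over active families and terms, and each hypothesis carries the label of its family.

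**Step 1: links.** For $i\le I$, let $\Pi_ih$ be a nearest point to $h\in H_k$ in a fixed minimal cover of squared radius $s_i$. Let $\Pi_{I+1}h=0$. The *links* $\Delta_ih=\Pi_ih-\Pi_{i+1}h$ satisfy
$$
|\Delta_ih|\le2,\qquad P(\Delta_ih)^2\le4s_{i+1},\qquad\sum_{i=0}^I\Delta_ih=\Pi_0h.
$$
There are at most $N_k(s_i)^2$ links of type $(k,i)$. Give each of them the cost
$$
\kappa_{k,i}=2\log N_k(s_i)+\omega_k+I-i+1.
$$
Then $\sum_i2^i\kappa_{k,i}\le6D_k$, and the sum of $e^{-\kappa}$ over all links is at most $1/2$. The number of multisets of links with total cost at most $M$ is therefore at most

$$
e^M\prod_{\text{links}}(1-e^{-\kappa})^{-1}\le2e^M.\tag{9}
$$

Define $v_h=\sum_i\exp(-4\cdot2^i)(\Delta_ih)^2$. Then $0\le v_h\le1$ and $Pv_h\le\epsilon$. By (9), there are at most $2e^{384A^2}$ such functions. Chernoff's bound gives $\Pr[P_Sv_h>3\epsilon]\le e^{-m\epsilon}$ for each. Hence, except with probability $e^{-z}$,

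$$
P_Sv_h\le3\epsilon\quad\text{for all active }h.\tag{10}
$$

**Step 2: residuals.** Let $U$ be the set of all sums $\sum_ta_t(h_t-\Pi_0h_t)$ that obey the budget. Fix $k$, a center $h_0$ of its level-$0$ cover, and $\zeta\ge0$. Apply (F1) to the centered functions $-\sigma(h-h_0)$ with $\Pi_0h=h_0$, regarding the sign $\sigma$ as part of the sample point. Use the confidence parameter $\log N_k(\epsilon)+\omega_k+\zeta\le(1+\zeta)D_k$.

We have $\psi_k(\epsilon)\le\sqrt{\epsilon D_k/m}$ and $D_k\le\epsilon m$. A union bound over $k$ and $h_0$ therefore gives, with probability at least $1-e^{-\zeta}$,
$$
\frac1m\sum_{n=1}^m\sigma_n(h-\Pi_0h)(x_n,y_n)\le C(1+\zeta)\sqrt{\epsilon D_k/m}\quad\text{for all }k\text{ and }h\in H_k.
$$
Summing with the weights $a_t$ and integrating the tail in $\zeta$, we obtain

$$
\mathfrak R_m(U)\le C\gamma\epsilon.\tag{11}
$$

**Step 3: multilevel sampling.** Fix $f$ and $\beta\in(0,1]$. Put
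$$
b_{k,i}=\frac{\beta2^{-i}\sqrt{D_k}}{16A}\le\frac{\beta2^{-i}}2.
$$
Let $n_{t,i}$ be independent Poisson variables with means $a_t/b_{k_t,i}$, and let $\mathbb E$ denote expectation over them. The random function
$$
g=\sum_{t,i}n_{t,i}\,b_{k_t,i}\,\Delta_ih_t
$$
has mean $\bar f=\sum_ta_t\Pi_0h_t$. The coefficients $b_{k,i}$ do not depend on $f$, so $g$ is determined by the sampled multiset of links. The expected cost of that multiset is at most $96A^2/\beta$.

Let $q_t=a_t\sqrt{D_{k_t}}/A$, so that $\sum_tq_t\le1$. Let $v=\sum_tq_tv_{h_t}\in[0,1]$. Where $v=0$, all the links vanish and $g=\bar f$. At any other point, put $\ell=\log(e/v)\ge1$. We claim that

$$
\log\mathbb Ee^{\lambda(g-\bar f)}\le6\lambda^2\beta/\ell\qquad\text{for }|\lambda|\le\ell/(8\beta).\tag{12}
$$

To see this, let $V_i=\sum_tq_t(\Delta_ih_t)^2\le\min\{4,\,v\exp(4\cdot2^i)\}$. The Poisson moment generating function and the inequality $e^u-1-u\le u^2e^{|u|}/2$ bound the left side of (12) by
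$$
\frac{\lambda^2\beta}{32}\sum_i2^{-i}V_i\exp(|\lambda|\beta2^{-i}).
$$
The indices with $2^i\ge\ell/8$ contribute at most $64e/\ell$ to the sum. For the other indices $V_i\le e^{1-\ell/2}$, so they contribute at most $2e^{1-3\ell/8}\le16/(3\ell)$. The total is at most $180/\ell$, which proves (12).

For $j\ge0$, put $\theta_j=2^{-j}/32$. Let $g_j$ be the random function obtained with $\beta_j=\theta_j^2/(24\cdot2^j)$, and let $Y_j=(|g_j-\bar f|-\theta_j)_+$. Apply (12) with $\pm\lambda$, where $\lambda=\theta_j\ell/(12\beta_j)\ge2$. At every point,

$$
\mathbb E\big[e^{2Y_j}1_{Y_j>0}\big]\le2e^{-2^j\ell}\le2v\,e^{-2^j}.\tag{13}
$$

**Step 4: correction classes.** Let $J\ge0$ be the least integer with $e^{-2^J}\le\gamma$. Then $2^J\le2\log(e/\gamma)$.

Let $G_j$ be the set of functions produced, with parameter $\beta_j$, by multisets of cost at most $2^{j+3}\cdot96A^2/\beta_j$. By (9), $\log|G_j|\le C16^jA^2$. Define
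$$
\mathcal T_j(u)=\operatorname{sgn}(u)(|u|-2\theta_j)_+,\qquad \tau_j=32\cdot2^je^{-2^j}\epsilon,
$$
$$
W_j=\big\{w=\mathcal T_j(g'-g):\ g\in G_j,\ g'\in G_{j+1},\ P(\cosh w-1)\le\tau_j\big\}.
$$
These classes depend neither on $S$ nor on $f$.

For $w\in W_j$ and $0<\lambda\le1$, we have $P\cosh(\lambda w)\le1+\lambda^2\tau_j$. The exponential-moment bound for a finite maximum gives $\mathfrak R_m(W_j)\le\lambda\tau_j+\log|W_j|/(\lambda m)$. Optimizing over $\lambda\le1$ and summing,

$$
\sum_{j<J}\mathfrak R_m(W_j)\le2\sum_{j<J}\bigg(\sqrt{\frac{\tau_j\log|W_j|}m}+\frac{\log|W_j|}m\bigg)\le C\gamma\epsilon+C16^J\gamma^2\epsilon\le C\gamma\epsilon.\tag{14}
$$

The last step holds because $\gamma\log^4(e/\gamma)$ is bounded on $(0,1]$.

**Step 5: decomposition of $f$.** Suppose that $S$ satisfies (10), so that $(P+P_S)v\le4\epsilon$. Put $w_j=\mathcal T_j(g_{j+1}-g_j)$. Since $|w_j|\le Y_j+Y_{j+1}$,
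$$
\cosh w_j-1\le(e^{2Y_j}-1)+(e^{2Y_{j+1}}-1).
$$
By (13), $\mathbb EP(\cosh w_j-1)\le4\epsilon e^{-2^j}$ and $\mathbb E(P+P_S)(Y_J>0)\le8\gamma\epsilon$. By Markov's inequality and $\sum_j2^{-j-3}=1/4$, each of the following fails with probability at most $1/4$:

- $g_j\in G_j$ for all $j\le J$;
- $P(\cosh w_j-1)\le\tau_j$ for all $j<J$;
- $(P+P_S)(Y_J>0)\le32\gamma\epsilon$.

Choose a realization for which all three hold, and set
$$
F=g_0+\sum_{j<J}w_j+\sum_ta_t(h_t-\Pi_0h_t).
$$
Then $F\in G_0+U'$, where $U'=U+\sum_{j<J}W_j$ is a Minkowski sum. Wherever $Y_J=0$, telescoping gives
$$
|f-F|\le\frac18+\theta_J+\sum_{j<J}2\theta_j\le\frac14.
$$
Let $\varphi$ equal $1$ on $(-\infty,1/4]$, equal $0$ on $[3/4,\infty)$, and be linear in between. Wherever $Y_J=0$, we have $1_{f\le0}\le\varphi(F)\le1_{f\le1}$. Therefore

$$
\min\{R(f),\epsilon\}-\widehat R_{S,1}(f)\le\min\{P\varphi(F),\epsilon\}-P_S\varphi(F)+32\gamma\epsilon.\tag{15}
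$$

**Step 6: concentration.** Fix $g\in G_0$ and let $\mathcal L=\{\varphi(g+u):u\in U'\}$. By contraction, (11) and (14), $\mathfrak R_m(\mathcal L)\le C\gamma\epsilon$.

For $\phi\in\mathcal L$, put $\mu_\phi=\epsilon/\max\{\epsilon,P\phi\}\le1$. The function $\mu_\phi\phi$ has mean $\min\{P\phi,\epsilon\}$ and second moment at most $\epsilon$. Choose $\phi_0$ with $\mu_{\phi_0}\ge\frac12\sup_\phi\mu_\phi$. Writing $\mu_\phi\phi=\mu_\phi(\phi-\phi_0)+\mu_\phi\phi_0$ shows that
$$
\mathfrak R_m(\{\mu_\phi\phi:\phi\in\mathcal L\})\le\mathfrak R_m(\mathcal L)+2\sqrt{\epsilon/m}\le C\gamma\epsilon.
$$
Apply (F1) to this class with confidence parameter $z+\log|G_0|\le C(A^2+z)$, and take a union bound over $g$. Since $\mu_\phi\phi\le\phi$ and $A^2+z\le\epsilon m$, we obtain, except with probability $e^{-z}$,
$$
\min\{P\varphi(F),\epsilon\}-P_S\varphi(F)\le C\sqrt{\epsilon(A^2+z)/m}\quad\text{for all }F\in G_0+U'.
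$$
Together with (15), this proves the proposition. ∎

### A.3. Proofs of the upper bounds in Sections 3 and 4

*Proof of Theorem 1.* For all integers $l\ge0$ and $A\ge1$, apply Proposition 7 at level $2^{-l}$ with $z=\log(1/\delta)+l+A+2$. For all $l$ and $k$, apply Lemma 6(b) at level $2^{-l}$ with $z=\log(1/\delta)+l+\omega_k+2$. The failure probabilities sum to less than $\delta$.

Given $f,\rho,\epsilon$, choose $l$ with $\epsilon\le2^{-l}<2\epsilon$. Then $l\le2L$. Let $\bar D_k$ be
$$
C\Big(\frac{m\Psi_k(\epsilon)^2}\epsilon+L\omega_k\Big)\qquad\text{or}\qquad C\Big(\frac{m\widehat\Psi_k(\epsilon)^2}\epsilon+L\omega_k+\log\frac1\delta\Big),
$$
according to the version being proved. Both expressions are nonincreasing in $\epsilon$. By Lemma 6, $\bar D_k$ therefore bounds $D_k$ at level $2^{-l}$.

Put $a_t=\alpha_t/\rho$ and $A_0=\sum_ta_t\sqrt{\bar D_{k_t}}\ge\sqrt L$. Apply Proposition 7 to $f/\rho$ with $A=\lceil A_0\rceil$. Since $l+A+2\le CA_0^2$,
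$$
\min\{R(f),\epsilon\}\le\widehat R_{S,\rho}(f)+CA_0\sqrt{\epsilon/m}+C\sqrt{\epsilon\log(1/\delta)/m}.
$$
Finally, $A_0\sqrt{\epsilon/m}\le CB(\epsilon)$. ∎

*Proof of Corollary 2.* Take $\epsilon=R(f)$, which we may assume positive.

(i) Put $G=K^2\Gamma$. Treating $\epsilon\ge G$ and $\epsilon<G$ separately gives
$$
\sqrt{\epsilon L\Gamma}\le\frac1K\Big(\sqrt{\epsilon G\operatorname{Log}(1/G)}+G\operatorname{Log}(1/G)\Big).
$$
By the arithmetic–geometric mean inequality, the terms of (4) that involve $\omega_k$ or $\delta$ sum to at most
$$
\epsilon/K+CK\big(\Gamma\operatorname{Log}(1/G)+\log(1/\delta)/m\big).
$$
Rearrange and use $K/(K-1)\le2$.

(ii) We may assume $\epsilon>s$. Since $B(\epsilon)/\sqrt\epsilon$ is nonincreasing, $B(\epsilon)\le\sqrt{\epsilon s}$. Hence $\epsilon\le\widehat R_{S,\rho}(f)+C\sqrt{\epsilon s'}$, and solving for $\epsilon$ gives the claim. ∎

*Proof of Lemma 4.* For $h,h'\in H_k$, the function $(h'-h)/2$ lies in the unit ball of the reproducing kernel Hilbert space. By Bartlett et al. (2005, Lemma 6.6), the part of that ball with $P_Sg^2\le r$ has empirical complexity at most $(\frac2m\sum_j\min\{r,\lambda_j\})^{1/2}$. So $\widehat\psi_k(r)^2\le\frac8m\sum_j\min\{r,\lambda_j\}$.

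It remains to integrate. The integral $\int_0^1\min\{\epsilon/u,\lambda\}\log(1/u)\,du$ equals $\lambda$ if $\lambda\le\epsilon$. Otherwise it equals $\epsilon(1+a+a^2/2)\le\epsilon(1+a)^2$, where $a=\log(\lambda/\epsilon)$. ∎

## Appendix B. Proof of the Lower Bound

As in Grønlund et al. (2019, 2020), a small base class realizes many sign patterns with a margin, and the ensemble errs on undersampled points. To match a prescribed profile, we use one such block per scale and add coordinates that keep the hypotheses of each block apart.

*Proof of Theorem 3.*

**Step 1: scales.** Let $r_i=2^i\epsilon$, for $i$ from $0$ up to the first index with $r_i\ge4$. There are at most $CL$ indices, and $\sum_ir_i<16$.

Select the first index with $\psi(r_i)>0$. Then repeatedly select the next index at which $\psi(r_i)$ is at least twice the last selected value. For $r\ge\epsilon$, with sums over the selected indices,
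$$
\tfrac34\sum_i\psi(r_i)^21_{r\ge r_i}\le\psi(r)^2\le4\sum_i\psi(r_i)^21_{r\ge r_i/2}.
$$
Put $M_i=2^{i+40}$ and $\ell_i=\log M_i$. Since $\int_0^a\log(1/u)\,du=a\log(e/a)$,

$$
\Psi(\epsilon)^2/\epsilon\asymp\sum_i\ell_i\psi(r_i)^2/r_i.\tag{16}
$$

Let $d_i=\lfloor c_1m\psi(r_i)^2/r_i\rfloor$, and keep only the selected indices with $d_i\ge C_1\log(L/\rho)$. Here $c_1\le1$ is a small absolute constant and $C_1$ is a large one. Rounding and discarding reduce $\sum_id_i\ell_i$ by at most $CC_1L^2\log(L/\rho)$. If the constant in (5) is large enough, (16) gives
$$
\Lambda:=\sum_{i\text{ kept}}d_i\ell_i\asymp c_1m\Psi(\epsilon)^2/\epsilon,
$$
with implied constants independent of $c_1$.

Let $b\ge2$ be the largest power of two not exceeding $1/(200\rho^2)$. Define
$$
\epsilon_0=2^{-45}\epsilon,\qquad\gamma^2=\frac{b\Lambda}{9m\epsilon_0},\qquad\mu_i=\frac{\ell_i}{9\gamma^2m}.
$$
Then $\sum_id_ib\mu_i=\epsilon_0$ and $\gamma\asymp\sqrt{c_1}\,\Psi(\epsilon)/(\rho\epsilon)$. By (5), we can fix $c_1$ so that $\gamma\le1/2$.

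**Step 2: one block.** Block $i$ is a grid with rows indexed by $[d_i]\times\mathbb F_b$ and columns $0,1,\dots,M_i$.

Let $\Xi$ consist of the sign vectors $u\mapsto(-1)^{\operatorname{Tr}q(u)}$, where $q$ is a polynomial of degree at most three over $\mathbb F_b$. A uniformly random $q$ gives four-wise independent signs $\xi$. The second and fourth moments and Hölder's inequality yield
$$
\mathbb E|\langle y,\xi\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3b}\qquad\text{for }y\in\mathbb R^b.
$$
Let $Z$ consist of the row functions $(j,u)\mapsto\varsigma_j\xi(u)$ with $\varsigma\in\{\pm1\}^{d_i}$ and $\xi\in\Xi$. Choosing the signs $\varsigma_j$ optimally gives $\max_{z\in Z}\langle y,z\rangle\ge\|y\|_1/\sqrt{3b}$ for every row function $y$. By separation, $\operatorname{conv}(Z)$ contains every row function bounded in absolute value by $1/\sqrt{3b}$.

By Hoeffding's inequality, there are $n\le C\ell_i$ sign functions $\chi_1,\dots,\chi_n$ on the columns such that
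$$
Q(v,v'):=\frac1n\sum_l\chi_l(v)\chi_l(v')\le\frac12\qquad\text{for }v\ne v'.
$$
Let $G_i$ consist of the constant $1$ and the products $z(a)\chi_l(v)$, where $z\in Z$, $a$ is the row and $v$ is the column. For large $C_1$,
$$
\log|G_i|\le\log(2^{d_i}b^4n+1)\le d_i.
$$

Let $\tau$ be any map from rows to columns. Averaging over $l$ shows that $-Q(\tau(a),v)/\sqrt{3b}$ belongs to $\operatorname{conv}(G_i)$. So does every constant in $[0,1]$, because $Z$ is symmetric. Hence $\operatorname{conv}(G_i)$ contains

$$
f_\tau(a,v)=\frac{3/4-Q(\tau(a),v)}{2\sqrt{3b}}.\tag{17}
$$

This function is negative at the cells $(a,\tau(a))$. At every other cell it is at least $1/(8\sqrt{3b})>\rho$.

**Step 3: the distribution and the family.** All labels are $+1$. In block $i$, the cells of column $0$ have mass zero and the other cells have mass $\mu_i$. The grid then has mass at most $M_i\epsilon_0=r_i/32$.

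Add to block $i$ a copy of $\{1/2,1\}^{G_i}$ with total mass $r_i/32$, spread uniformly. Extend each $g\in G_i$ to this set by $g(x)=x_g$. The blocks have total mass less than one, and the remaining mass is placed on one extra point. Let $H$ consist of the functions that agree with some member of $G_i$ on each block $i$ and equal $1$ at the extra point.

Two members of $H$ that differ on block $i$ are at squared distance at least $r_i/256$, because of the added set. So the members of a ball of squared radius $r$ can differ only on blocks with $r_i\le256r$. Block $i$ has mass at most $r_i/16$. By Massart's finite class lemma and Jensen's inequality, it contributes at most $\sqrt{r_id_i/(8m)}\le\psi(r_i)/2$ to the Rademacher complexity. The selected values at least double at each step, so the profile of $H$ at $r$ is at most $\psi(256r)$.

**Step 4: the ensemble.** Call a cell of mass $\mu_i$ *light* if it receives at most $(1-\gamma)m\mu_i$ sample points. The reverse Chernoff bound of Klein and Young (2015) states that
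$$
\Pr[\operatorname{Bin}(m,\mu)\le(1-\gamma)m\mu]\ge e^{-9\gamma^2m\mu}\qquad\text{if }0<\gamma,\mu\le\tfrac12\text{ and }\gamma^2m\mu\ge3.
$$
Here $\gamma^2m\mu_i=\ell_i/9\ge3$, so each such cell is light with probability at least $1/M_i$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). A given row therefore has no light cell with probability at most $(1-1/M_i)^{M_i}\le1/e$.

In each row, let $\tau$ choose a light cell if there is one, and column $0$ otherwise. Since $\operatorname{conv}(H)$ is the product of the sets $\operatorname{conv}(G_i)$, some $f\in\operatorname{conv}(H)$ equals (17) on every grid. Off the grids, $f\ge1/2$. Thus $R(f)$ is the total mass of the chosen cells, and
$$
\widehat R_{S,\rho}(f)\le(1-\gamma)R(f).
$$
Moreover, $R(f)\le\epsilon_0$ and $\mathbb E[\epsilon_0-R(f)]\le\epsilon_0/e$. By Markov's inequality, $R(f)\ge\epsilon_0/4$ with probability at least $1-4/(3e)>1/2$. On that event,
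$$
R(f)-\widehat R_{S,\rho}(f)\ge\gamma\epsilon_0/4\ge c\,\Psi(\epsilon)/\rho.\qquad∎
$$
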